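# Near-Optimal Swap Regret at Every Corruption Level for Many-Agent Unknown-Game Bandits with Shared Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study $N$ agents, each with at most $A$ actions, who play an unknown general-sum game for $T$ rounds. Each agent observes only its own reward for the joint action actually played. Rewards are noiseless, except in at most $C$ rounds in which an adaptive adversary replaces them. We prove that the optimal swap regret of the realized play is
$$\min\{T^{1/3}+C,\ \sqrt T\},$$
up to factors polynomial in $N$, $A$ and $\ln T$. One algorithm attains this bound for every $C$ without knowing $C$. Its agents know their own indices, $N$, $A$ and $T$, and observe a common random beacon, but exchange no messages. Each also keeps the $\sqrt T$ bound against arbitrary opponents. The matching lower bound uses $O(\ln^2T)$ agents with two actions each, and holds even for a central controller. Thus the optimal self-play and adversarial exponents are compatible, yet $\sqrt T$ corrupted rounds suffice to remove the acceleration.

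## I. INTRODUCTION

A bandit learner picks one action per round and sees the reward of that action alone. When several such learners share a system, as flows share a link or devices share wireless networks, they play a repeated game that none of them can see. A standard goal is small *swap regret*, which makes the empirical distribution of play an approximate correlated equilibrium (CE).

Against arbitrary opponents, swap regret grows as $\sqrt T$. Huang and Pan [1] obtained $\tilde O(T^{1/4})$ when all agents run the same optimistic algorithm. Their agents observe rewards *averaged over the opponents' mixed strategies*. A device, however, measures its throughput under the actions that the others really took, and [1] leaves open the rate under this full bandit feedback. A network is also not always the same game, since cross traffic, outages and jamming disturb some rounds.

This leads to our question: with realized rewards, how fast can the agents converge, and how much disturbance can that speed survive?

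We determine the optimal exponent of $T$ for every number $C$ of corrupted rounds, among bounds polynomial in the numbers of agents and actions.

| Corrupted rounds | Optimal realized swap regret |
|---|---|
| $C\le T^{1/3}$ | $T^{1/3}$ |
| $T^{1/3}\le C\le\sqrt T$ | $C$ |
| $C\ge\sqrt T$ | $\sqrt T$ |

A single algorithm attains all three rows (Theorem V.4), so protection against adversaries costs nothing in the self-play exponent. The lower bound (Theorem V.5) explains why corruption is expensive. Every new joint action leaves some regret that cannot be measured, so a fast algorithm must repeat joint actions. An adversary can then attack the repetitions.

The results have three restrictions. The algorithm needs shared randomness. Its polynomial factors are large and not optimized. The lower bound concerns realized regret with polylogarithmically many agents, and does not cover the weaker pseudo-regret of [1] or a fixed number of agents.

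## II. RELATED WORKS

**Learning for Unknown Games:** Regret matching [2] and the reduction of Blum and Mansour [3] lead to CE. With realized bandit rewards, swap regret $\tilde O(\sqrt T)$ holds with high probability [4], [5]. To our knowledge, this is the best earlier bound for this feedback that is uniform over games and polynomial in $N$ and $A$. Faster instance-dependent bounds are known for two-player zero-sum games [6], [7].

**Faster Regret Convergence:** With full vectors of expected rewards, self-play gives external regret $O(T^{1/4})$ [8], swap regret $O(\ln T)$ [9], and recently constant external regret [10]. The bandit results of [1], [11] also use expected rewards.

**Robustness:** The closest work on corruption is by Tsuchiya, Ito and Luo [12]. With full expected feedback, they show that total deviation $C$ by the opponents costs an honest agent only $\tilde O(\sqrt C)$. For realized rewards and our reward adversary, Theorem V.5 rules out such a dependence. Switching to a safe algorithm after a failed test is a standard device [9]. Diluting corruption by random subsampling comes from [13].

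**Techniques:** Our agents switch actions at rates proportional to regret, as in [2]. We use the Markov chain tree theorem [14], as do [1], [9], and the reward estimator of [1], [11]. Our density argument adapts the way the zig-zag sampler offsets a drift by switching [15], and is related to volume preservation in game dynamics [16]. In the lower bound, flows on the hypercube and hidden paths come from Hart and Nisan [17]. Games given by circulations are the harmonic games of [18].

## III. PROBLEM FORMULATION

Agent $n\in[N]$ has actions $[A_n]$, where $A_n\le A$ and $A\ge2$. Its unknown reward function $u_n$ maps joint actions to $[0,1]$. It knows $n$, $A_n$, $N$, $A$, $T$ and a confidence level $\delta\in(0,1/2)$. Round $t$ proceeds as follows.

1. An adversary fixes reward functions $u^t=(u^t_n)_n$ with values in $[0,1]$. It knows the game, the algorithm and everything that happened before round $t$.
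2. A *beacon* shows the same fresh random values to all agents.
3. The agents choose the joint action $\mathbf a^t$, possibly using private coins. Agent $n$ observes only $u_n^t(\mathbf a^t)$.

A round is *corrupted* if $u^t\ne u$. There are at most $C$ such rounds, and the agents do not know $C$.

A *pair* $e=(n,a,b)$ consists of an agent and two of its actions $a\neq b$. Define
$$R_e^t=\sum_{s\le t}\mathbf 1[a_n^s=a]\big(u_n^s(b,\mathbf a^s_{-n})-u_n^s(\mathbf a^s)\big),\qquad R_n^{\rm swa}(t)=\sum_a\max_b R^t_{(n,a,b)},$$
where $R^t_{(n,a,a)}=0$.

If $C=0$, the empirical distribution of play is an $\epsilon$-CE with $\epsilon=\max_nR_n^{\rm swa}(T)/T$. The regret in [1] takes the expectation before the maximum, so it is at most $\mathbf E R_n^{\rm swa}(T)$.

## IV. THE AUDITED REGRET MATCHING ALGORITHM

The algorithm has three parts. A *core* measures the game and selects joint actions, each to be held for about $T^{1/3}$ rounds. A *scheduler* places the measurements at unpredictable times. Private *audits* tell each agent when to abandon the scheme.

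For a large absolute constant $c_0$, set
$$\iota=\ln\frac{NAT}{\delta},\qquad \Lambda=\lceil c_0(NA\iota)^2\rceil,\qquad L=\lceil2T^{1/3}\rceil,$$
$$K=L^2,\qquad B=\Lambda^3L,\qquad L'=L+NA,\qquad \omega=6N+7.$$
We write $x\lesssim y$ if $x\le\Lambda^cy$ for an absolute constant $c$. We assume $T\ge\Lambda^{6c_1}$, for an absolute constant $c_1\ge4$ fixed later. Otherwise $T\lesssim1$, and any play meets our bounds.

### A. The Core

Agent $n$ keeps a *base action* $\alpha_n$, initially $1$. For each of its pairs it keeps a *score* $z_e$, initially uniform on $[1,2]$, and a *scale* $S_e$, initially $B$. Put
$$y_e=\frac{z_e}{S_e},\qquad q_e=\frac{\Lambda L}{S_e},\qquad \rho_e=\max\Big\{\frac1L,\ \min\Big\{1,\frac{L^4}{S_e^2}\Big\}\Big\}.$$
Let $w_n(a)$ be the sum, over spanning trees on $[A_n]$ directed toward $a$, of the product of the edge weights $y_{(n,\cdot,\cdot)}$.

A *pass* consists of the steps $(m,b,i)\in[N]\times[A]\times\{0,\dots,N\}$, and those with $i=0$ come first. The intended joint action of a step is obtained from $\alpha$ with fresh private coins:

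- If $i\neq0$, agent $i$ *trembles* to each $c\ne\alpha_i$ with a prescribed probability $h_i(c)$.
- Then agent $m$, whose action is now $a$, *probes* by replacing it with $b$ with probability $\rho_{(m,a,b)}$. This probability is zero if $b=a$ or $b>A_m$.

A step does not change $\alpha$. Agent $n$ obtains a measurement $r_n(m,b,i)\in[0,1]$, called *exact* if it equals $u_n$ at the intended joint action.

From the steps with $i=0$, it computes
$$\hat\ell_n=L\big(1-r_n(n,\alpha_n,0)\big)+\omega\sum_{m\ne n}\sum_{b\in[A]}\big(1-r_n(m,b,0)\big),$$
$$\kappa_n(c)=\Lambda L\,y_{(n,\alpha_n,c)}+N\hat\ell_n\,\frac{w_n(c)\,y_{(n,c,\alpha_n)}}{w_n(\alpha_n)}\qquad(c\ne\alpha_n).\tag{1}$$
For $e=(n,\alpha_n,c)$, let $I_{m,b}$ indicate that $n$ trembled to $c$ in step $(m,b,n)$, and define
$$\hat v_e=\frac L{\rho_e}\big[r_n(n,c,0)-r_n(n,\alpha_n,0)\big]+\omega\sum_{m\ne n}\sum_{b\in[A]}\Big[\frac{I_{m,b}}{q_e}r_n(m,b,n)-r_n(m,b,0)\Big].\tag{2}$$
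For its other pairs, $\hat v_e=0$.

---
**Algorithm 1** One epoch of the core, for agent $n$

1. Add an independent uniform number from $[0,1/T]$ to each score.
2. *Balancing pass.* After the steps with $i=0$, compute (1). Tremble with $h_n(c)=\kappa_n(c)-q_{(n,\alpha_n,c)}$.
3. *Revision.* The beacon selects one agent uniformly. If it is $n$, move $\alpha_n$ to $c$ with probability $\kappa_n(c)$.
4. *Estimation pass.* Tremble with $h_n(c)=q_{(n,\alpha_n,c)}$, and compute (2).
5. The beacon draws $\tau=\min\{\mathrm{Exp}(1),\Lambda\}$ and $U$ uniform on $[0,1]$. Order a *hold* of $\lfloor\tau L'+U\rfloor$ rounds with intended action $\alpha_n$. Set $z_e\leftarrow z_e+\tau\hat v_e/S_e$.
6. If one of the agent's scores exceeds $\Lambda$, *restart*: reinitialize all its scores and scales. Otherwise *raise* each pair with $z_e<1$: set $z_e\leftarrow z_e+2$ and $S_e\leftarrow(1+1/\Lambda)S_e$.
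---

A *run* of an agent is a maximal block of epochs not separated by one of its restarts. A raise records negative regret. That reserve allows less frequent probing of poor actions.

### B. The Scheduler

Each step of a pass occupies three *measurement rounds*, and its measurement is the median of the three observed rewards.

Epochs are grouped into batches of $\Lambda$. Phase $i$ plays the measurement rounds of batch $i$ and the holds ordered in batch $i-1$. While measurement rounds remain, the beacon gives each round to the next of them with probability $\Lambda/L$. Any other round is the next hold round. If none remains, the round is *idle*, with intended action $1$. The phase ends when both lists are finished.

### C. The Audits

In every round, an agent whose intended action is $a$ privately *audits* each $b\ne a$, that is, plays $b$ instead. The probability is $\rho_{(n,a,b)}/L'$ in a hold, with $\rho$ taken from the epoch that ordered it, and $1/L'$ in other rounds.

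Let $p^t$ be the resulting distribution and $r^t$ the observed reward. In a hold, the prediction $\pi^t(b)$ is $r_n(n,b,0)$ from the estimation pass of that epoch. In other rounds $\pi^t=0$. Let $\bar S_e^t$ be the largest scale of $e$ in any epoch begun by round $t$. For $e=(n,a,b)$, the agent computes
$$Z_e^t=\frac{p^t(a)}{p^t(b)}\mathbf 1[a_n^t=b]\big(r^t-\pi^t(b)\big),\qquad \hat R_e^t=\sum_{s\le t}\big(p^s(a)\pi^s(b)+Z_e^s-\mathbf 1[a_n^s=a]r^s\big),$$
$$\Theta_e^t=\max\{\Lambda L^{3/2},\bar S_e^t\},\qquad W_e^t=2\Theta_e^t\Big(4\iota+\sum_{s\le t}(Z_e^s/\Theta_e^s)^2\Big).$$
If $\hat R_e^t+W_e^t>\Lambda^2L^{3/2}$ for one of its pairs, the agent sounds a private *alarm*. From then on it runs the adversarial algorithm of Fact A.4.

## V. ANALYTICAL RESULTS FOR AUDITED REGRET MATCHING

"With high probability" means with failure probability at most $\delta/T$, simultaneously for all pairs and times. We use a constant number of such statements. The exponents hidden in the lemmas do not depend on $c_1$.

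### A. Regret Bounds

The key lemma shows that the core recovers from any state into which corruption has driven it.

**Lemma V.1.** *Start the core from any state reachable at the beginning of an epoch $k_0\le K$, and give it exact measurements from then on. With probability at least $1-e^{-\Lambda^3}$, it makes at most $16\Lambda$ restarts up to epoch $K$.*

*Proof Sketch.* We compare the law of all scores and base actions with the density
$$\mu(z,\alpha)=e^{-\|z\|^2/2}\prod_nw_n(\alpha_n),\tag{3}$$
which does not depend on the game. The revision tilts $\mu$, and a drift of exponential length undoes the tilt. Each restart requires a Gaussian tail event. The details are in Appendix B. $\square$

**Lemma V.2.** *Suppose that all agents run the algorithm with alarms disabled, and $C\le\sqrt T/\Lambda^{c_1}$. With high probability, for an absolute constant $c_2$,*
$$R_e^t\le\Lambda^{c_2}(L+C)-\tfrac\Lambda2\bar S_e^t\qquad\text{for all $e$ and $t\le T$}.$$

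*Proof Sketch.* About $C/L$ epochs are spoiled, so Lemma V.1 limits the number of runs. The trembles of two consecutive passes add up to the revision rule, so their effect telescopes. The other agents' probes are tracked by the scores, and an agent's own probes are controlled by summation by parts. The details are in Appendix C. $\square$

**Lemma V.3.** *The following hold with high probability.*

*(a) Whatever the other agents and the adversary do, an agent that runs the algorithm has $|R_e^t-\hat R_e^t|\le W_e^t$ until its alarm.*

*(b) Under the assumptions of Lemma V.2, $W_e^t\le\Lambda\Theta_e^t/4$.*

The proof is in Appendix D. The lemmas give our first main result.

**Theorem V.4.** *In the model of Section III, let all agents run Audited Regret Matching. For every game and every $C$, with probability at least $1-\delta$,*
$$R_n^{\rm swa}(t)\le \mathrm{poly}\big(N,A,\ln(T/\delta)\big)\cdot\min\{T^{1/3}+C,\sqrt T\}\qquad\text{for all $n$ and $t\le T$}.$$
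*An agent that runs the algorithm keeps the bound with $\sqrt T$ even if the others behave arbitrarily and see the beacon.*

*Proof.* By Lemma V.3(a), $R_e^t\le\Lambda^2L^{3/2}+1\lesssim\sqrt T$ up to and including the round of the alarm. By Fact A.4, the later rounds add swap regret $\lesssim\sqrt T$. This proves the last claim. It also proves the first when $C>\sqrt T/\Lambda^{c_1}$.

Let $C\le\sqrt T/\Lambda^{c_1}$, with $c_1=c_2+4$, and consider the process with alarms disabled. Lemmas V.2 and V.3 give
$$\hat R_e^t+W_e^t\le R_e^t+2W_e^t\le\Lambda^{c_2}(L+C)+\tfrac12\Lambda^2L^{3/2}\le\Lambda^2L^{3/2}.$$
Hence no alarm sounds, and Lemma V.2 applies to the actual process. $\square$

### B. The Matching Lower Bound

A *central controller* is a randomized algorithm that chooses the whole joint action and observes all $N$ realized rewards. It can simulate agents with any form of communication or shared randomness.

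**Theorem V.5.** *There is an absolute constant $c>0$ with the following property. Let $T$ be large, $0\le C\le T$ and $d=\lceil3\log_2T\rceil$. For every central controller, even one that knows $C$, there are a game with $d(d+1)$ two-action agents and an adaptive adversary with budget $C$ such that, with probability at least $1/2$,*
$$\sum_nR_n^{\rm swa}(T)\ge\frac{c\,\min\{T^{1/3}+C,\sqrt T\}}{\ln^3T}.$$

*Proof Sketch.* Let $M$ be the number of distinct joint actions played. Up to logarithms, we force three bounds at once.

1. Random circulations leave regret $\sqrt M$ that can be neither measured nor offset.
2. Hidden paths cause regret $T^{1/3}$ unless $M\ge T^{2/3}$.
3. Attacks on repeated joint actions cause regret $C$ unless $M>T/2$.

The details are in Appendix E. $\square$

With two actions, swap regret is at most twice the positive part of external regret. The lower bound therefore also holds for the latter. Taking $\delta=1/T$ in Theorem V.4 gives the following corollary.

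**Corollary V.6.** *Let $C=T^\gamma$ with $\gamma\in[0,1]$. In the model of Section III, the least $s$ for which some algorithm guarantees $\mathbf E R_n^{\rm swa}(T)\le\mathrm{poly}(N,A,\ln T)\,T^s$ in all games is*
$$s=\min\{\max\{1/3,\gamma\},1/2\}.$$

### C. Time and Space Complexity

Rule (1) needs only ratios of the $w_n(a)$. By Fact A.1, these follow from one linear system, solved with $O(A^3)$ operations per epoch. The audits take $O(A^2)$ operations per round. An agent stores $O(A^2+\Lambda A)$ numbers.

## VI. CONCLUSION

With realized rewards and a common beacon, the optimal realized swap regret under $C$ corrupted rounds is $\min\{T^{1/3}+C,\sqrt T\}$, up to polynomial factors in $N$, $A$ and $\ln T$. We have not determined whether private coins suffice for the whole curve, or how the curve changes for pseudo-regret or an oblivious adversary.

## APPENDIX

### A. Useful Facts

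**Fact A.1** (Markov chain tree theorem [14]). For every $n$ and $a$,
$$\sum_{c\ne a}w_n(c)y_{(n,c,a)}=w_n(a)\sum_{c\ne a}y_{(n,a,c)}.$$
By its definition, $w_n(a)$ is nondecreasing in $y$ and does not depend on $y_{(n,a,\cdot)}$.

**Fact A.2** (Concentration [19]). Let a martingale have increments bounded by $b$ and total conditional variance at most $V$. With high probability, all its partial sums are $O(\sqrt{V\iota}+b\iota)$ in absolute value. With high probability, a sum of adapted $[0,1]$-valued variables is at most twice the sum of their conditional means, plus $O(\iota)$.

**Fact A.3** (Summation by parts). If the partial sums of $x_1,\dots,x_k$ are at most $D$ in absolute value and $0\le\theta_1\le\dots\le\theta_k$, then $|\sum_j\theta_jx_j|\le2\theta_kD$.

**Fact A.4** ([4], [5]). There is a bandit algorithm whose swap regret against any adaptive rewards in $[0,1]$ is, with probability $1-\delta'$, at most $\mathrm{poly}(A,\ln(T/\delta'))\sqrt T$ at all times up to $T$. We take $\delta'=\delta/(NT)$.

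*Bounds for arbitrary measurements.* We have $\omega NA\le\Lambda$, so $0\le\hat\ell_n\le2L$. Also $1/\rho_e\le1+S_e/L^{3/2}$ and $1/\rho_e\le L$. Hence
$$|\hat v_e|\le L+2S_e/\sqrt L\le2S_e/\Lambda^3,\qquad \hat v_e\ge-2L^2.\tag{4}$$
Scores therefore stay in $[3/4,\Lambda+1]$, and are at least $1$ during lines 1–4. It follows that $h_n\ge0$. By Fact A.1, $\sum_c\kappa_n(c)\le4A/\Lambda\le1$, so all probabilities are valid.

Between two raises in a run, a score falls by more than $1$. By (4), this is impossible within $K$ epochs once $S_e>2\Lambda L^4$. So $S_e\le T^2$ in the first $K$ epochs, and each pair is raised at most $J=3\Lambda\ln T$ times per run.

*Moments for exact measurements.* For $e=(n,a,b)$, let
$$g_e(\mathbf a)=\mathbf 1[a_n=a]\big(u_n(b,\mathbf a_{-n})-u_n(\mathbf a)\big),$$
and put $g_{(n,a,a)}=0$. Let $F_{e,m}(\alpha)$ be the expected sum of $g_e$ over the intended joint actions of the steps $(m,c,0)$, $c\in[A]$. Let $\ell_n(\alpha)$ be the mean of $\hat\ell_n$ at base profile $\alpha$. Both depend on the scales but not on the scores.

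The probing probabilities of an agent $m\ne n$ do not depend on $\alpha_n$. Hence
$$\mathbf E\hat v_e=v_e(\alpha):=Lg_e(\alpha)+\omega\sum_{m\ne n}F_{e,m}(\alpha)=\mathbf 1[\alpha_n=a]\big(\ell_n(\alpha)-\ell_n(b,\alpha_{-n})\big).\tag{5}$$
The steps of an estimation pass are independent, so
$$\operatorname{Var}\hat v_e\le L^2(1/\rho_e-1)+\omega^2NA(1/q_e+1)\le2S_e^2/L^2.\tag{6}$$

### B. Proof of Lemma V.1

A *record* lists the epochs of all raises and restarts from $k_0$ to $K$. It determines all scales. Fix a record, and kill the process as soon as it departs from it.

We track a number $\Gamma$ such that the density of the surviving state $(z,\alpha)$ is at most $\Gamma\mu$. Here $\mu$ is (3) with the current scales, and densities are with respect to Lebesgue measure times counting measure.

After line 1 of epoch $k_0$, the density is at most $T^{NA^2}$. On its support, $T^{-2A}\le w_n\le A^A$. So we may start with $\Gamma=e^{\Lambda^3}$.

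**Step 1: The revision.** Fix $z$, and average over the balancing pass and the selected agent. By Fact A.1, the first term of (1) preserves $\mu$. Through the second term, agent $n$ brings into $\alpha$ the mass
$$\mu(z,\alpha)\sum_{c\neq\alpha_n}y_{(n,\alpha_n,c)}\,\ell_n(c,\alpha_{-n}).$$
By Fact A.1, it removes the mass $\mu(z,\alpha)\ell_n(\alpha)\sum_{c\ne\alpha_n}y_{(n,\alpha_n,c)}$.

Put $\xi_e=\hat v_e/S_e$ and $\bar\xi_e=v_e(\alpha)/S_e$. By (5), the revision maps $\mu$ to
$$\mu(z,\alpha)\big(1-\langle z,\bar\xi\rangle\big).$$

**Step 2: The score update.** Given the new $\alpha$, the variables $z$, $\xi$ and $\tau$ are independent. The vector $\xi$ is supported on the at most $NA$ pairs that leave base actions, and $w_n(\alpha_n)$ does not depend on these. So the density at $(z,\alpha)$ after line 5 is at most
$$\Gamma\mu(z,\alpha)\,\mathbf E\big[\chi\,(1-\langle z-\tau\xi,\bar\xi\rangle)\big],\qquad \chi=e^{\tau\langle z,\xi\rangle-\tau^2\|\xi\|^2/2}.$$
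By (4), $|\langle z-\tau\xi',\xi''\rangle|\le1/\Lambda$ for all $\xi',\xi''$ in the convex hull of the values of $\xi$. Thus the integrand is nonnegative and $\chi\le3$.

Since $\partial_\tau\chi=\chi\langle z-\tau\xi,\xi\rangle$, the integrand equals
$$(\chi-\partial_\tau\chi)+\langle\Psi(\xi),\xi-\bar\xi\rangle,\qquad\Psi(\xi)=\chi\cdot(z-\tau\xi).$$
For fixed $\xi$, integration by parts gives
$$\mathbf E_\tau[\chi-\partial_\tau\chi]=1-e^{-\Lambda}\,\partial_\tau\chi|_{\tau=\Lambda}\le1+e^{-\Lambda}.$$
In the second term we may subtract $\Psi(\bar\xi)$, because $\xi-\bar\xi$ has mean zero. The Jacobian of $\Psi$ is $\tau\chi[(z-\tau\xi)(z-\tau\xi)^\top-I]$. By (6), the mean of this term is at most
$$3(2\Lambda)^2\,\mathbf E\|\xi-\bar\xi\|_1^2\le24\Lambda^2(NA)^2/L^2.$$
Lines 2–5 therefore multiply $\Gamma$ by at most $1+\Lambda^3/K$.

**Step 3: The other operations.**

- Line 1 multiplies $\Gamma$ by at most $e^{\Lambda^2/T}$, since $\mu(z-\eta,\alpha)\le e^{\langle z,\eta\rangle}\mu(z,\alpha)$ for $\eta\ge0$.
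- A raise translates a score from $[3/4,1)$ by $2$ and increases $y_e$. It multiplies $\Gamma$ by at most $e^4$.
- A restart integrates out one agent's scores over the region where one of them exceeds $\Lambda$. This integral of the agent's factor in $\mu$ is at most $A^{A+2}(2\pi)^{A^2/2}e^{-\Lambda^2/2}$. The new scores have density $1$ on a set where that factor is at least $e^{-2A^2}T^{-2A}$. So $\Gamma$ is multiplied by at most $e^{\Lambda-\Lambda^2/2}$.

**Step 4: Summing over records.** The mass of $\mu$ on the possible states is at most $e^\Lambda$.

A record with $s$ restarts has $N+s$ runs, which we list agent by agent. Each run is described by its end and the epochs of its raises, in at most $(K+1)^{1+A^2J}$ ways. For large $c_0$,
$$(K+1)^{1+A^2J}e^{4A^2J}\le e^{\Lambda^2/8}.$$
The probability of exactly $s$ restarts is thus at most
$$\exp\Big(2\Lambda^3+\Lambda^2+\Lambda+\frac{(N+s)\Lambda^2}8-s\Big(\frac{\Lambda^2}2-\Lambda\Big)\Big)\le e^{3\Lambda^3-s\Lambda^2/4}.$$
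Summing over $s>16\Lambda$ proves the lemma. $\square$

### C. Proof of Lemma V.2

Continue the process past round $T$ without corruption, and consider the first $K$ epochs. Write $\alpha^j$ for the base profile after the revision of epoch $j$. A superscript $j$ on any other quantity refers to that profile and to the scales in force during that epoch. All estimates below hold with high probability.

**Step 1: Spoiled epochs and restarts.** By Chernoff bounds, each phase finishes its measurement rounds within $\Lambda L/2$ rounds, and each batch orders at least $\Lambda L/2$ hold rounds. So only phase 1 has idle rounds. The first $T$ rounds involve at most $2T/L+2\Lambda\le K$ epochs.

Call an epoch *spoiled* if one of its steps contains a corrupted round, or two rounds with audits. In every other epoch, all medians are exact.

The adversary moves before the beacon, so a corrupted round is a measurement round with conditional probability at most $\Lambda/L$. A step has two audited rounds with probability at most $3(NA/L)^2$. By Fact A.2, the number $E$ of spoiled epochs satisfies
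$$E\le\Lambda^2(1+C/L)\le\sqrt L/\Lambda.\tag{7}$$

For each $k_0\le K$, continue the core from its actual state at epoch $k_0$, with the same coins but exact measurements. This continuation agrees with the actual core until the next spoiled epoch. Lemma V.1 and a union bound over $k_0$ bound the total number $X$ of restarts by
$$X\le16\Lambda(E+1)+NE\lesssim1+C/L.\tag{8}$$

**Step 2: Decomposing the regret.** Fix $e=(n,a,b)$ and $t\le T$, and let $k$ be the last epoch begun by round $t$. Replace $R_e^t$ by the sum of $g_e$ over all rounds that belong to epochs $1,\dots,k$. Corruption changes the sum by at most $2C$. Idle rounds and unplayed rounds of the last two batches change it by $\lesssim L$. Put $f=\sum_mF_{e,m}$.

*Holds.* In a hold round of epoch $j$, the conditional mean of $g_e$ is
$$\frac{Lg_e^j+f^j}{L'}+O\big((NA/L)^2\big),$$
and the conditional variance is $O(NA/L)$. There are $\lesssim L^3$ hold rounds, and the rounding of their lengths has mean zero. By Fact A.2, the holds contribute $\sum_j\tau_j(Lg_e^j+f^j)$, with error $\lesssim L$.

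*Measurements.* There are $\lesssim L$ audits in measurement rounds, so we may use the intended joint actions. We may also replace each step by its conditional mean, with total error $\lesssim\sqrt K=L$. The conditional means of a pass at $\alpha$ sum to
$$(N+1)f(\alpha)+\sum_{i=1}^N\sum_{c\neq\alpha_i}h_i(c)\big(f(c,\alpha_{-i})-f(\alpha)\big).$$

Group the estimation pass of epoch $j$ with the balancing pass of epoch $j+1$. Both take place at $\alpha^j$. If no scale changes between them, their trembling probabilities add up to $\kappa_i$. Their total is then
$$2(N+1)f(\alpha^j)+N\,\mathbf E\big[f(\alpha^{j+1})-f(\alpha^j)\mid\text{history before the revision}\big].$$
The last terms telescope between scale changes, up to a martingale of size $\lesssim L$. Scales change in $\lesssim1+X$ epochs, and each such epoch costs $\lesssim1$. Every step is played three times, so the measurements contribute $(6N+6)\sum_jf^j$, with error $\lesssim L+X$.

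Finally, $\mathbf E\tau_j=1-e^{-\Lambda}$. So $|\sum_j(\tau_j-1)x_j|\lesssim L$ for each predictable sequence with $|x_j|\lesssim1$. Using (5) and (8),
$$\Big|R_e^t-\sum_{j\le k}\big(\tau_jv_e^j+\omega F_{e,n}^j\big)\Big|\lesssim L+C.\tag{9}$$

**Step 3: The tracked term.** Fix a run of agent $n$ that contains $E_r$ spoiled epochs. In Steps 3 and 4, sums go from the start of the run to an epoch $l$ in it, and $S=S_e^l$.

A raise at scale $S'$ increases the scale by $S'/\Lambda$ and increases $S_ez_e$ by an amount in $[2S',3S']$. The raises before epoch $l$ therefore add between $2\Lambda(S-B)$ and $3\Lambda(S-B)$ to $S_ez_e$. Line 1 adds between $0$ and $S$ in total. The product starts in $[B,2B]$ and lies in $[0,(\Lambda+1)S]$ after line 5 of epoch $l$. Hence
$$-(3\Lambda+1)S\le\sum_j\tau_j\hat v_e^j\le2\Lambda B-(\Lambda-1)S.$$

Let $\tilde v_e^j$ be (2) evaluated with exact measurements. By (4)–(6), the variables $\tau_j(\tilde v_e^j-v_e^j)/S_e^j$ are martingale increments bounded by $1$. Their total variance over $K$ epochs is at most $4$. Facts A.2 and A.3 give
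$$\Big|\sum_j\tau_j(\tilde v_e^j-v_e^j)\Big|=O(\iota)S.$$
By (4) and (7), the spoiled epochs give $\sum_j\tau_j|\hat v_e^j-\tilde v_e^j|\le2\Lambda LE_r+4S$. With $\Upsilon=2\Lambda(B+LE_r)$, we conclude that
$$-4\Lambda S-\Upsilon\le\sum_j\tau_jv_e^j\le\Upsilon-\tfrac34\Lambda S.\tag{10}$$

**Step 4: The agent's own probes.** Let $G_e^l=\sum_jg_e^j$. By (5), it differs from $L^{-1}\sum_j\tau_jv_e^j$ by $\lesssim\sqrt K+K/L=2L$. So, for some $\Upsilon'\lesssim L$ and every pair $e$ of agent $n$,
$$-4\Lambda S_e^l/L-\Upsilon'\le G_e^l\le\Upsilon'.\tag{11}$$
By the definition of a probe,
$$F_{e,n}=\Big(A-\sum_c\rho_{(n,a,c)}\Big)g_e+\sum_{a'\ne a}\rho_{(n,a',a)}\big(g_{(n,a',b)}-g_{(n,a',a)}\big).$$
Within a run, each $\rho$ is nonincreasing. We sum the three kinds of terms separately.

- By Fact A.3 and (11), the first term sums to at most $2A(4\Lambda S/L+\Upsilon')$.
- Summation by parts and the upper bound in (11) give $\sum_j\rho^j_{(n,a',a)}g^j_{(n,a',b)}\le\Upsilon'$.
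- For $e'=(n,a',a)$, replace $\rho_{e'}^j$ by $\sigma_j=\min\{1,L^4/(S_{e'}^j)^2\}$, at a cost of at most $K/L=L$. Put $\sigma_{l+1}=0$. Since $S_{e'}^j\le L^2/\sqrt{\sigma_j}$,
$$-\sum_j\sigma_jg_{e'}^j=\sum_j(\sigma_j-\sigma_{j+1})(-G_{e'}^j)\le\Upsilon'+4\Lambda L\int_0^1\frac{dx}{\sqrt x}\lesssim L.$$

Since $8\omega A\Lambda\le L$, we get $\omega\sum_jF_{e,n}^j\le S+\Lambda^{O(1)}L$. With (10), the run contributes at most $\Lambda^{O(1)}(1+E_r)L-\Lambda S/2$ to the sum in (9). Summing over the runs and using (7) and (8) proves the lemma. $\square$

### D. Proof of Lemma V.3

Fix $e=(n,a,b)$. Let $\mathbf E_s$ condition on everything up to round $s$ except agent $n$'s audit coin in that round. Write $u^s(b)=u_n^s(b,\mathbf a_{-n}^s)$. Then $\mathbf E_sZ_e^s=p^s(a)(u^s(b)-\pi^s(b))$, so
$$R_e^t-\hat R_e^t=\sum_{s\le t}\big(\mathbf 1[a_n^s=a]-p^s(a)\big)u^s(b)+\sum_{s\le t}\big(\mathbf E_sZ_e^s-Z_e^s\big).$$

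**(a)** By the Azuma–Hoeffding inequality, the first sum is at most $\sqrt{2T\iota}\le\iota\Theta_e^t$ in absolute value.

If $a$ is not the intended action, then $p^s(a)\le1/L'$ and $p^s(b)\ge1/(LL')$, so $|Z_e^s|\le L$. Otherwise $|Z_e^s|\le2L+2\bar S_e^s/\sqrt L$. In both cases $x_s=Z_e^s/\Theta_e^s$ lies in $[-1/2,1/2]$.

On this interval $e^{x-x^2}\le1+x$. Hence both processes
$$\exp\Big(\pm\sum_{s\le t}(x_s-\mathbf E_sx_s)-\sum_{s\le t}x_s^2\Big)$$
are supermartingales. The maximal inequality gives, with high probability,
$$\Big|\sum_{s\le t}(x_s-\mathbf E_sx_s)\Big|\le3\iota+\sum_{s\le t}x_s^2\qquad\text{for all }t.$$
Fact A.3, with weights $\Theta_e^s$, completes the proof of (a).

**(b)** We have
$$\mathbf E_sx_s^2=\frac{p^s(a)^2\,(u^s(b)-\pi^s(b))^2}{p^s(b)\,(\Theta_e^s)^2}.$$
There are three kinds of rounds.

- If $a$ is not intended, this is at most $1/(\Lambda^2L^3)$.
- In a hold with $a$ intended and $\rho_e<1$, we have $1/\rho_e\le S_e^2/L^4$. So it is at most $2/L^3$.
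- Otherwise $p^s(b)=1/L'$. It is then at most $2/(\Lambda L)^2$, and it vanishes if the prediction is correct.

In the third case, a wrong prediction requires a measurement or idle round, a corrupted round, another agent's audit, or a hold from a spoiled epoch. By Step 1 of Appendix C and Fact A.2, there are at most $5\Lambda L^2$ such rounds.

Thus $\sum_{s\le T}\mathbf E_sx_s^2\le3$, and Fact A.2 gives $\sum_sx_s^2=O(\iota)$. Therefore $W_e^t=O(\iota)\Theta_e^t\le\Lambda\Theta_e^t/4$. $\square$

### E. Proof of Theorem V.5

Split the agents into groups $0,\dots,d$ of $d$ agents each. A joint action of a group is a vertex $x\in\{0,1\}^d$, and $x^j$ denotes $x$ with bit $j$ flipped. The *segment* from $x$ to $x'$ is the path that corrects the bits in order.

A *flow* is an antisymmetric function $\phi$ on directed edges. Suppose that the reward of member $j$ at $x$ contains the term $-\phi(x,x^j)/2$. This term adds $\phi(x,x^j)$ to its gain from switching. A visit to $x$ therefore adds the net outflow at $x$ to the sum of $R_e$ over the group's pairs. The group's total swap regret is the sum of the positive parts of these $R_e$.

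We construct a random game and show that the bound holds with probability at least $1/2$. Averaging then gives a fixed game. Rewards outside $[0,1]$ are clipped, which happens only on exceptional events counted below. Let $M$ be the number of distinct joint actions played.

**Step 1: The construction.**

*Group 0.* Let $\epsilon=T^{-2/3}$, and draw $\lceil8\epsilon d2^d\rceil$ independent walks. A walk has independent uniform waypoints $x_1,x_2,\dots$ and an independent length $\ell$, with $\Pr[\ell=j]=\epsilon(1-\epsilon)^{j-1}$. For $j<\ell$, its $j$-th segment joins $x_j$ to $x_{j+1}$ and carries $j$ units of flow. The walk thus adds outflow $1$ at each $x_j$ with $j<\ell$, and absorbs flow only at its *terminal* $x_\ell$.

Let $\phi$ be the total flow. Member $j$ receives $\frac12-\phi(x,x^j)/(2\lambda_0)$, where $\lambda_0$ is a large constant times $d^3/\epsilon$.

*Groups $1,\dots,d$.* A *context* of a group is a joint action of all agents outside it. Independently for each group and context, orient every square face of the cube and circulate a standard Gaussian amount around it. Let $\phi$ be the sum of these circulations, so that every net outflow is zero. Give each undirected edge an independent standard Gaussian $\psi$. Member $j$ receives
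$$\frac12+\frac{\psi(\{x,x^j\})-\phi(x,x^j)/2}{\lambda},$$
where $\lambda$ is a large constant times $d^{3/2}$. There are at most $d^22^{d(d+1)}$ numerators, each of variance at most $d$. So all these rewards lie in $[1/4,3/4]$ with probability $1-o(1)$.

*The adversary.* If $C<T^{1/3}$, it does nothing. Otherwise it attacks each round independently with probability $C/(2T)$, until its budget is spent.

In an attack, let $V$ be the set of vertices that group 1 has played before. The adversary draws a fresh uniform $s\in\{0,1\}^d$ and sends one unit along the segment from each $x\in V$ to $x\oplus s$. Each directed edge is used at most once, so the resulting flow $\phi'$ has $|\phi'|\le1$. The adversary adds $-\phi'(x,x^j)/4$ to the reward of member $j$ of group 1.

**Step 2: Repetition is punished.** The shift $s$ is independent of the current action. So, with probability at least $1-T^22^{-d}$, group 1 never plays in $V\oplus s$ during an attack. On this event, the sum of $R_e^T$ over each of the groups $1,\dots,d$ is nonnegative. For group 1, it is at least half the number of attacked rounds that repeat an earlier joint action.

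Let $C\ge T^{1/3}$. By Chebyshev's inequality, the budget is exhausted with probability $o(1)$. Ignoring the budget, the number of attacked repetitions differs from $(T-M)C/(2T)$ by a martingale of variance at most $C/2$. So with probability $1-o(1)$,
$$M\le T/2\quad\Longrightarrow\quad\sum_nR_n^{\rm swa}(T)\ge C/16.\tag{12}$$

**Step 3: New joint actions leave unmeasured regret.** Let $Y=(Y_0,\dots,Y_d)$ be uniform on the $M$ joint actions played. The chain rule for entropy gives
$$\sum_{i=1}^dH(Y_i\mid Y_{-i})\le H(Y)\le\log_2T\le d.$$
Hence some group $i\ge1$ has $H(Y_{-i})\ge\log_2M-1$, and so it met at least $M/2$ contexts.

In each of these contexts, some square has exactly one visited corner. Indeed, $(d+1)T<2^d$, so some vertex $x'$ has distance at least $2$ from all visited vertices. Take a visited vertex $x$ nearest to $x'$, and two coordinates in which they differ. The other three corners of that square are closer to $x'$, so they are unvisited.

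Condition on the walks, the coins of the controller and the adversary, and the unclipped rewards at all joint actions played. Each joint action is determined by the earlier observations. So the Gaussian parameters are now distributed as a standard Gaussian vector subject to the observed linear constraints.

For one such square, add $1$ to its circulation. Add $\pm1/2$ to $\psi$ on its two edges at the visited corner $x$, with signs that keep the rewards at $x$ unchanged. This direction preserves all constraints and has squared norm $3/2$. It changes two of the group's $2d$ regrets $R_e^T$, computed without clipping, by at least $1/\lambda$ in absolute value.

The directions from different contexts are orthogonal. Hence some $R_e^T$ is conditionally Gaussian with variance at least
$$\frac1{2d}\cdot\frac M2\cdot2\cdot\frac{2}{3\lambda^2}=\frac{M}{3d\lambda^2}.$$
With conditional probability at least $0.95$, its absolute value is $\Omega(\sqrt M/d^2)$. The group's regrets have nonnegative sum by Step 2, so their positive parts sum to at least $|R_e^T|$. Thus, with probability at least $0.95-o(1)$,
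$$\sum_nR_n^{\rm swa}(T)=\Omega(\sqrt M/d^2).\tag{13}$$

**Step 4: Many joint actions are needed.** Let $\Sigma$ be the total number of segments in the walks, so that $\mathbf E\Sigma=(8+o(1))d2^d$. Chebyshev's inequality and union bounds show that, with probability $1-o(1)$:

- $\Sigma\ge4d2^d$;
- every vertex is a nonterminal waypoint of some walk;
- all lengths are at most $2d/\epsilon$.

Let $\Xi$ be the largest number of segments through a vertex. A segment contains a given vertex with probability at most $(d+1)2^{-d}$. Given the lengths, the odd-numbered segments are independent, and so are the even-numbered ones. A sum $D$ of independent indicators satisfies $\mathbf Ee^D\le e^{2\mathbf ED}$. Applying this at every vertex, for both parities, gives
$$\mathbf E\Xi\le2d+4(d+1)2^{-d}\,\mathbf E\Sigma=O(d^2).$$
By Markov's inequality, all edge flows are at most $\lambda_0$ with probability at least $0.99-o(1)$. On these events, each round in which group 0 avoids all terminals adds at least $1/\lambda_0$ to the sum of its regrets.

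It remains to show that terminals are hard to find. Stop the play before its $(M_0+1)$-st distinct joint action, where $M_0=\lfloor c'/(\epsilon d^2)\rfloor$ for a small constant $c'$. Fix all randomness except one walk.

Let $\mathcal A_j$ be the event that group 0 would visit $x_j$ if this walk had length $j$. That hypothetical play depends only on $x_1,\dots,x_j$, and visits at most $M_0$ vertices. Given these waypoints and $\ell>j$, the segments numbered above $j$ miss all those vertices with probability at least
$$1-M_0(d+1)2^{-d}/\epsilon\ge1/2.$$
In that case, the actual play agrees with the hypothetical one until it visits segment $j$. On $\mathcal A_j$ it does visit that segment, because $x_j$ lies on it. Therefore
$$\Pr[\ell>j,\ \text{segment $j$ is visited}]\ge\tfrac12\Pr[\ell>j]\Pr[\mathcal A_j]=\frac{1-\epsilon}{2\epsilon}\Pr[\ell=j,\ x_\ell\text{ is visited}].$$

Sum over $j$ and over the walks. At most $M_0\Xi$ segments are visited, so a terminal is visited with probability at most $4\epsilon M_0\mathbf E\Xi\le0.01$. Thus, with probability at least $0.98-o(1)$,
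$$M\le M_0\quad\Longrightarrow\quad\sum_nR_n^{\rm swa}(T)\ge T/\lambda_0=\Omega(T^{1/3}/d^3).\tag{14}$$

**Step 5: Combining the bounds.** For large $T$, all these events hold together with probability above $1/2$. Whether or not $M\le M_0$, (13) and (14) give total regret $\Omega(T^{1/3}/d^3)$. If $C\ge T^{1/3}$, then (12) and (13) also give $\Omega(\min\{C,\sqrt T\}/d^2)$. The larger of these bounds is $\Omega(\min\{T^{1/3}+C,\sqrt T\}/d^3)$. $\square$
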